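\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Conformalized Lee Inference by Swapping: A Short Proof of Finite-Sample Coverage under Monotone Sample Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When treatment affects selection, a prediction set calibrated on treated units with observed outcomes can under-cover for always-selected units. \citet{lee2026} proves that raising the conformal quantile level from $1-\alpha$ to $1-\alpha\pi$, where $\pi$ is the always-selected share, restores finite-sample coverage, and bounds the loss from estimating $\pi$. That proof derives the conditional distribution of the selected calibration sample and then runs a randomized rank argument. This paper proves the full theorem from one counting inequality for the data before selection. Swapping a calibration unit with a fresh unit that would also be selected under treatment changes nothing on which the theorem conditions. The conditional distribution of the calibration sample is therefore never needed, and neither is random tie breaking. The same inequality shows that adding one to the treated counts in the plug-in estimate of $\pi$ gives unconditional coverage of at least $1-\alpha$ at every sample size, even when units are only exchangeable.
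\end{abstract}

\section{Introduction}

An experiment that changes whose outcome is recorded also changes the population available for calibrating a prediction. Under the monotonicity condition of D.~S.~\citet{lee2009}, the units observed under either assignment form a known share $\pi$ of those observed under treatment, but the data do not say which units they are. J.~H.~\citet{lee2026} shows how to predict their treated outcomes nevertheless. Theorem 1 of that paper states that split-conformal prediction at level $1-\alpha\widehat\pi$ covers with probability at least $1-\alpha-(\alpha/\pi)(\widehat\pi-\pi)_+$. The guarantee is conditional on the assignments, the selection indicators, and the training data.

The existing proof has three stages. A design lemma uses product kernels and a chain of conditional independence statements to show that the calibration observations are conditionally independent and identically distributed (i.i.d.). A change of measure replaces the target by an auxiliary observation. Uniform tie breakers and a lexicographic order then give that observation a uniform rank. The tie breakers can be removed by a textbook count, and the result is the shortest complete proof we can assemble from earlier work. It still needs the design lemma, because the calibration fold, its size, the score, and the quantile level are all chosen from the same sample.

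The main result of this paper is a proof of the same theorem without that stage. We swap units in the original sample, where symmetry holds by assumption, and count the swaps that produce a coverage failure. One expectation turns the count into the conditional guarantee. The proof has no lemmas and invokes no result from conformal prediction.

The second result shows that the design lemma is not used implicitly. Our count remains valid for exchangeable units, for which the conclusion of that lemma can be false. In this setting it gives finite-sample coverage with an estimated share and no confidence bound.

Section \ref{sec:setup} fixes the model. Section \ref{sec:prediction} describes the procedure and states both results, and Section \ref{sec:conclusion} concludes. Complete proofs are in the appendix.

\subsection{Related Work}

\paragraph{Conformalized Lee inference.}
The model, the procedure, and Theorem \ref{thm:coverage} are due to \citet{lee2026}. We retain two ideas from that proof: the inequality $\pi Q\le P$ between the target and calibration distributions, and the use of an auxiliary draw. Here the auxiliary draw is a whole unit, added before selection takes place.

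\paragraph{Contamination and subgroup coverage.}
The factor $1/\pi$ has earlier sources. \citet[Section 3.1]{barber2021} observe that marginal miscoverage $\alpha\delta$ implies miscoverage at most $\alpha$ on covariate sets of probability at least $\delta$. \citet[Appendix C, Theorem 6]{barber2023} obtain the bound $\alpha/(1-\epsilon)$ under Huber contamination. With $\epsilon=1-\pi$, this is the bound studied here for a fixed score, a fixed level, and an i.i.d.\ calibration sample. Applying it to the selected sample requires the design lemma.

\paragraph{Permutation arguments and selection.}
Summing a rejection indicator over transformations that preserve the distribution is the classical proof of validity for randomization tests \citep{hoeffding1952}. Its use in conformal prediction, including the treatment of ties without randomization, is standard \citep{vovk2005,angelopoulos2024}. That a symmetric selection event preserves exchangeability is the principle behind Mondrian conformal prediction \citep{vovk2005}, the invariant selectors of \citet{lunde2023}, and the swap construction of \citet{jin2024}. The last two are the closest antecedents of our argument. Our contribution is to note that all the conditioning information in the Lee procedure is invariant under the swaps that the rank bound already requires. A single argument then does the work of both the design lemma and the rank bound.

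\paragraph{Add-one estimators.}
Proposition \ref{prop:addone} adapts the familiar inequality $\mathbb E[(N+1)/(M+1)]\le 1/p$ for $M\sim\operatorname{Binomial}(N,p)$. It is used in adaptive multiple testing by \citet{benjamini2006}, and \citet[Appendix A.1]{vovk2026} derive it by a conformal argument. We are not aware of an earlier application to the Lee share.

\section{Setup and Predictive Target}
\label{sec:setup}

Unit $i=1,\ldots,n$ carries a \emph{record}
\[
W_i=(Y_i(0),Y_i(1),S_i(0),S_i(1),X_i)
\]
of potential outcomes, binary potential selection indicators, and covariates. It receives an assignment $D_i\in\{0,1\}$, and $Y_i(D_i)$ is observed when $S_i=S_i(D_i)$ equals one. The pair $Z_i=(X_i,Y_i(1))$ lies in a measurable space $(\mathcal Z,\mathcal B)$. We collect the assignments and the random seeds for splitting and fitting in
\[
U=(D_1,\ldots,D_n,R_{\rm sp},R_{\rm fit}).
\]

\begin{assumption}[Sampling and randomization]
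\label{ass:design}
The records $W_1,\ldots,W_n$ are i.i.d., and $U$ is independent of $(W_1,\ldots,W_n)$.
\end{assumption}

The conditions of \citet{lee2026} imply Assumption \ref{ass:design}. Assumption 1 of that paper and the seed conditions in its Lemma 1, on which its Theorem 1 relies, make the sample of records, the assignment vector, and the two seeds mutually independent.

Write $p_d=\Pr\{S(d)=1\}$ and suppose $p_1>0$. The treated-selected distribution is
\[
P(A)=\Pr\{Z\in A,\ S(1)=1\}/p_1,\qquad A\in\mathcal B.
\]

\begin{definition}[Lee ambiguity set]
For $\pi\in(0,1]$, the class $\mathcal Q(P,\pi)$ consists of the probability measures $Q$ with $\pi Q(A)\le P(A)$ for all $A\in\mathcal B$.
\end{definition}

This is the integrated form of the restriction $dQ/dP\le1/\pi$ in \citet{lee2026}. The causal target is the distribution $Q_0$ of $Z$ given $S(0)=1$. If selection is monotone, meaning $S(1)\ge S(0)$ almost surely, and $\pi=p_0/p_1>0$, then
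\[
\pi Q_0(A)=\Pr\{Z\in A,\ S(0)=1\}/p_1\le P(A).
\]
Hence $Q_0\in\mathcal Q(P,\pi)$.

\section{Counterfactual Coverage by Swapping}
\label{sec:prediction}

\subsection{Split-Conformal Procedure and Coverage}

The procedure of \citet{lee2026} divides $\{i:D_i=S_i=1\}$ into disjoint folds $I_{\rm train}$ and $I_{\rm cal}$, using only the assignments, the selection indicators, and $R_{\rm sp}$. The information available before calibration is
\[
H=\bigl(U,\ S_1,\ldots,S_n,\ (Z_i)_{i\in I_{\rm train}}\bigr),
\qquad \mathcal H=\sigma(H).
\]
The fitted score $V(z)\in\mathbb R$ is a measurable function of $(H,z)$, and the share $\widehat\pi\in[0,1]$ is a measurable function of $H$. Given $\alpha\in(0,1)$, put
\[
m=|I_{\rm cal}|,\qquad
k=\lceil(m+1)(1-\alpha\widehat\pi)\rceil\in\{1,\ldots,m+1\}.
\]
The threshold $\widehat t$ is the $k$th smallest of the calibration scores $V(Z_i)$, $i\in I_{\rm cal}$, or $+\infty$ if $k=m+1$. In either case, a real number exceeds $\widehat t$ exactly when at least $k$ calibration scores lie strictly below it. The procedure returns
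\[
\widehat C_1(x)=\{y:V(x,y)\le\widehat t\}.
\]

\begin{thm}[Finite-sample counterfactual coverage; \citealp{lee2026}]
\label{thm:coverage}
Suppose Assumption \ref{ass:design} holds, $\pi\in(0,1]$, and $Q\in\mathcal Q(P,\pi)$. Given $\mathcal H$, let the target $Z_*=(X_*,Y_*)$ have distribution $Q$ and be independent of the calibration observations. Then, almost surely,
\begin{equation}
\label{eq:main}
\Pr\{Y_*\notin\widehat C_1(X_*)\mid\mathcal H\}
\le\frac{m+1-k}{(m+1)\pi}
\le\frac{\alpha\widehat\pi}{\pi}.
\end{equation}
In particular, $\Pr\{Y_*\in\widehat C_1(X_*)\mid\mathcal H\}\ge1-\alpha-\widehat\Delta$, where
\[
\widehat\Delta=\left[\frac{m+1-k}{(m+1)\pi}-\alpha\right]_+
\le\frac{\alpha}{\pi}(\widehat\pi-\pi)_+.
\]
\end{thm}

As in the original, the theorem allows tied scores, dependent assignments, random or empty folds, and a share estimated from the same sample. The original also takes $\mathcal Z$ to be standard Borel, which our proof does not use. For a selected control, subtracting the observed $Y(0)$ from the set does not alter the coverage event, so the bound carries over to the individual treatment effect.

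The idea of the proof is that all $H$ reveals about the record of a calibration unit is $S(1)=1$. A fresh record with $S(1)=1$ can therefore trade places with any calibration record without changing $H$. There are $m+1$ such trades, counting the one that does nothing. At least $k$ of them leave a covered record in the fresh position, namely those that put one of the $k$ lowest scores there.

\subsection{Exchangeable Units and an Estimated Share}

This subsection is not needed for Theorem \ref{thm:coverage}. Let $N_d$ count the units with $D_i=d$, and let $M_d$ count the selected units among them. With the convention $0/0=0$, define the add-one share
\begin{equation}
\label{eq:addone}
\widehat\pi=\min\left\{1,\ \frac{M_0}{N_0}\cdot\frac{N_1+1}{M_1+1}\right\}.
\end{equation}
Proposition \ref{prop:addone} shows that this choice has no unconditional coverage loss for a new always-selected unit with record $W_0$.

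\begin{prop}[Coverage with the add-one share]
\label{prop:addone}
Suppose $(W_0,\ldots,W_n)$ is exchangeable and independent of $U$, selection is monotone, and $p_0>0$. If the procedure uses \eqref{eq:addone}, then
\[
\Pr\{Y_0(1)\in\widehat C_1(X_0)\mid S_0(0)=1\}\ge1-\alpha.
\]
\end{prop}

The proposition covers sampling without replacement from a finite population. If the values of $Z$ in that population are distinct, two calibration observations never coincide, whereas two independent draws from $P$ coincide with positive probability. The product distribution given by the design lemma is thus unavailable in this setting.

Unlike Theorem \ref{thm:coverage}, the proposition averages over $\mathcal H$. It should be compared with the unconditional guarantees of \citet{lee2026}, which reach $1-\alpha$ asymptotically for the plug-in share, or in finite samples by spending part of $\alpha$ on a confidence bound. The Job Corps illustration there has $(N_0,M_0,N_1,M_1)=(5977,2522,9405,4253)$ and $m=2127$. At $\alpha=0.1$, \eqref{eq:addone} gives $\widehat\pi\approx0.9330$ and $k=1930$. This equals the reported plug-in index, while the Clopper--Pearson rule with a $90\%$ guarantee uses $k=1962$.

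\section{Conclusion}
\label{sec:conclusion}

The coverage theorem for conformalized Lee inference follows from counting swaps of the original records and applying $\pi Q\le P$. Because the swaps preserve everything the procedure knows before calibration, selection and sample splitting need no separate analysis. The count uses only exchangeability, and it also justifies a nearly unmodified plug-in rule in finite samples.

\section{Appendix}

\subsection{Proofs}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:coverage}}]
Let $W_0$ be a copy of $W_1$, independent of everything else. Fix an event $E\in\mathcal H$ on which $I_{\rm cal}$ and $k$ are constant, and let $I_{\rm cal}$, $m$, and $k$ denote their values there. Put
\[
J=I_{\rm cal}\cup\{0\},\qquad
G=E\cap\{S_0(1)=1\},\qquad
B=G\cap\{V(Z_0)>\widehat t\}.
\]
Regard $G$ and $B$ as sets of values of $\omega=(U,W_0,\ldots,W_n)$. For $i\in J$, let $T_i$ exchange $W_0$ and $W_i$, so that $T_0$ is the identity. By Assumption \ref{ass:design}, each $T_i$ preserves the distribution of $\omega$.

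Let $\omega\in G$ and $i\in I_{\rm cal}$. Position $i$ is treated and both exchanged records have $S(1)=1$, so $T_i$ changes no selection indicator and hence neither fold. It moves no training record. Thus it leaves $H$ and $V$ unchanged, and $T_i\omega\in G$. Being its own inverse, $T_i$ also maps the complement of $G$ into itself.

For $\omega\in G$ and $i\in J$, it follows that $T_i\omega\in B$ exactly when at least $k$ of the $m+1$ scores $V(Z_j)$, $j\in J$, lie strictly below $V(Z_i)$. This fails for the first $k$ indices in any nondecreasing listing of those scores. Therefore, for every $\omega$,
\[
\sum_{i\in J}\mathbf 1_B(T_i\omega)\le(m+1-k)\,\mathbf 1_G(\omega),
\]
and taking expectations gives
\begin{equation}
\label{eq:count}
(m+1)\Pr(B)\le(m+1-k)\Pr(G).
\end{equation}

Let $A=\{z:V(z)>\widehat t\}$. By hypothesis, $Z_*$ has distribution $Q$ given $(H,\widehat t)$. The record $W_0$ is independent of $(H,\widehat t)$, and in particular $\Pr(G)=p_1\Pr(E)$. Hence
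\[
\pi\Pr(E\cap\{Z_*\in A\})
=\mathbb E[\mathbf 1_E\,\pi Q(A)]
\le\mathbb E[\mathbf 1_E\,P(A)]
=\frac{\Pr(B)}{p_1}
\le\frac{m+1-k}{m+1}\Pr(E).
\]
Every event in $\mathcal H$ is a finite disjoint union of such events $E$, so this is the first inequality in \eqref{eq:main}. The second holds because $k\ge(m+1)(1-\alpha\widehat\pi)$. Subtracting $\alpha$ in \eqref{eq:main} and taking positive parts gives both statements about $\widehat\Delta$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:addone}}]
The only distributional fact behind \eqref{eq:count} is that each $T_i$ preserves the distribution of $\omega$, and this still holds. Since $(m+1-k)/(m+1)\le\alpha\widehat\pi$, we obtain $\Pr(B)\le\alpha\,\mathbb E[\widehat\pi\mathbf 1_G]$. Summing over the level sets $E$ of $(I_{\rm cal},k)$ and using $S_0(0)\le S_0(1)$ gives
\[
\Pr\{S_0(0)=1,\ Y_0(1)\notin\widehat C_1(X_0)\}
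\le\alpha\,\mathbb E[\widehat\pi S_0(1)].
\]
It remains to show that $\mathbb E[\widehat\pi S_0(1)]\le p_0$.

Condition on $\mathbf D=(D_1,\ldots,D_n)$, which does not change the distribution of the records. For $j$ in $L=\{0\}\cup\{i:D_i=1\}$, put
\[
\xi_j=\frac{M_0}{N_0}\cdot\frac{S_j(1)}{\sum_{l\in L}S_l(1)},
\]
again with $0/0=0$. Exchanging $W_0$ and $W_j$ moves no control record and turns $\xi_0$ into $\xi_j$. These $N_1+1$ variables therefore have the same conditional mean, and their sum is at most $M_0/N_0$. When $S_0(1)=1$, the sum in the denominator equals $M_1+1$, so $\widehat\pi S_0(1)\le(N_1+1)\xi_0$. Consequently,
\[
\mathbb E[\widehat\pi S_0(1)\mid\mathbf D]
\le\sum_{j\in L}\mathbb E[\xi_j\mid\mathbf D]
\le\mathbb E[M_0/N_0\mid\mathbf D]
\le p_0.
\]
Averaging over $\mathbf D$ completes the proof.
\end{proof}

\end{document}
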